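# Certifying real-amplitude Born machines beyond the computational basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical and quantum Fisher information of a real-amplitude Born machine agree almost everywhere, which suggests that a certifier loses nothing by reading it in the computational basis. We show that the loss is polynomial in the number $N$ of outcomes and in the inverse tolerance $1/\varepsilon$. For real states with unknown signs, testing the output distribution against a known target, against a second generator, or for independence across a cut takes $\Theta\bigl(\sqrt{N\ln(1/\delta)}/\varepsilon+\ln(1/\delta)/\varepsilon^2\bigr)$ copies at error probability $\delta$. Computational-basis shots require order $\sqrt N/\varepsilon^2$, and at least $N^{2/3}/\varepsilon^{4/3}$ for two generators. Our tests never reject an exact generator. For a known target, a fixed single-copy measurement attains the optimum, and its false-pass bound holds for arbitrary mixed states. All three rates also follow from one theorem on properties with a bounded few-copy witness, which extends to complex circuits supplied with their conjugates. For the Hamming Wasserstein distance, the optimal cost at tolerance $\tau\ge N^{-1/3}$ is $\Theta(\sqrt N/\tau)$.

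## I. Introduction

A quantum circuit Born machine represents a probability distribution by the squared amplitudes of a quantum state [1]. Before its samples are used, one has to decide whether that distribution is the intended one. Training constrains only the moduli of the amplitudes, so there is no single target state with which to compare the output.

Leyton-Ortega and Hamilton [2] recently studied this certification problem for the real-amplitude circuit of Möttönen *et al.* [3]. Building on Facchi *et al.* [4], they used the equality of the classical and quantum Fisher matrices to show that the Fisher trace is uninformative. They then certified the generator by a transport distance and a kernel discrepancy, both evaluated on computational-basis shots.

The Fisher equality appears to justify that measurement, since it says that no other measurement is locally more informative about the circuit angles. Certification then inherits the limits of classical distribution testing, which are known up to constants [5–9] and have been applied to quantum samplers [10].

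Earlier work gives little reason to expect more from the states themselves. Copies of states with random signs or random supports are exponentially hard to test [11–13], and the standard quantum speedups for distribution testing use the preparation circuit and its inverse [14]. Conjugate copies are known to help in estimation [15], in learning with limited quantum memory [16], and in testing whether a state is real [12,17]. To our knowledge, it has not been asked whether real amplitudes reduce the number of copies needed to test the Born distribution.

In this paper, we show that they do, and we determine by how much. For a real state the expectation value $\langle\psi|O|\psi\rangle$ equals $\psi^{\top}O\psi$, which is a *linear* function of the two-copy vector $\psi\otimes\psi$. A constraint on probabilities therefore forces an amplitude to vanish, and a defect produces an outcome that a good generator can never produce.

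We first turn this observation into a single-copy test against a known target. We then prove a bound for every property with a bounded few-copy witness. It lowers the cost of comparing two unknown generators from $N^{2/3}$ to $N^{1/2}$ and improves the dependence on the tolerance in every row of Table I. A lower bound shows that the three distributional rates are optimal in the dimension, the tolerance and the confidence simultaneously.

The paper is organized as follows. Section II fixes the tasks. Section III gives the single-copy rule, and Sec. IV the general theorem. Section V establishes optimality and treats the transport distance. Section VI discusses limitations, Sec. VII concludes, and Appendix A contains the proofs.

## II. Setting

### A. Generators and metrics

A generator supplies copies of an unknown unit vector $\psi\in\mathbb C^N$, $N=2^n$, with Born distribution $q(x)=|\psi(x)|^2$ on $\{0,1\}^n$. It is *real* if $\psi\in\mathbb R^N$. The Möttönen ansatz reaches every real unit vector, so the signs are arbitrary. The certifier may measure the copies in any way but has no access to the circuit.

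We write $u$ for the uniform distribution, $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\chi^2(q\|p)=\sum_x(q(x)-p(x))^2/p(x)$. The Wasserstein distance with Hamming cost is
$$\mathrm W_1(p,q)=\max_f\,(\mathbb E_qf-\mathbb E_pf),$$
where $f$ changes by at most one under a bit flip. It satisfies $\mathrm{TV}\le \mathrm W_1\le n\,\mathrm{TV}$.

### B. Tasks and reference rates

We consider three tasks.

- *Identity.* For a known target $p$, pass if $q=p$ and fail if $\mathrm{TV}(p,q)\ge\varepsilon$.
- *Closeness.* Do the same when $p$ is the Born distribution of a second unknown generator.
- *Independence.* For a cut $A|B$ of the qubits, pass if $q=q_A\otimes q_B$ and fail if $\mathrm{TV}(q,q_A\otimes q_B)\ge\varepsilon$.

The false-pass and false-fail probabilities must be at most $\delta$. Throughout, $0<\varepsilon\le1/4$, $0<\delta\le1/10$, $L=\ln(1/\delta)$, and
$$m_*=\frac{\sqrt{NL}}{\varepsilon}+\frac{L}{\varepsilon^2}.\tag{1}$$

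**Table I.** Number of copies at constant $\delta$. The sides of the cut have $N_A\ge N_B\ge2$ outcomes. In the first three rows, the middle column is the optimal classical rate, which is also optimal for copies with unrestricted phases (Proposition 1). The last row concerns the reduced state on $d=\sqrt N$ dimensions, in trace distance.

| Task | Unrestricted phases | Real, or with conjugate copies |
|---|---|---|
| Identity | $\Theta(\sqrt N/\varepsilon^2)$ [5,6] | $\Theta(\sqrt N/\varepsilon+1/\varepsilon^2)$ |
| Closeness | $\Theta(N^{2/3}/\varepsilon^{4/3}+\sqrt N/\varepsilon^2)$ [7] | $\Theta(\sqrt N/\varepsilon+1/\varepsilon^2)$ |
| Independence | $\Theta(N_A^{2/3}N_B^{1/3}/\varepsilon^{4/3}+\sqrt N/\varepsilon^2)$ [8] | $\Theta(\sqrt N/\varepsilon+1/\varepsilon^2)$ |
| Reduced state | $\Theta(d/\varepsilon^2)$ [17–19] | $O(d/\varepsilon+1/\varepsilon^2)$ |

## III. A single-copy certificate

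### A. A sign-modulated correlation shift

We take the correlation shift of Ref. [2] and let its sign depend on the remaining qubits:
$$q_z(x)=2^{-n}\bigl[1+\beta\,z(x_2,\dots,x_{n-1})\,(-1)^{x_0\oplus x_1}\bigr],\tag{2}$$
where $z$ is an arbitrary $\pm1$-valued function. Flipping $x_0$ carries the excess mass onto the deficit, so $\mathrm W_1(u,q_z)=\mathrm{TV}(u,q_z)=\beta/2$. For unknown $z$, computational-basis shots need order $\sqrt N/\beta^2$ samples to detect this defect.

Now apply a Hadamard gate to qubit $0$ before measuring. For each value $y$ of the other qubits, the two outcomes have probabilities $\frac12[\psi(0y)\pm\psi(1y)]^2$, whose product is
$$\tfrac14\,[q(0y)-q(1y)]^2.$$
The unknown signs have dropped out. If $q=u$, one of the two outcomes is impossible, although we do not know which. We therefore return FAIL as soon as some $y$ has appeared with both.

With a Poisson number of shots of mean $m$, Eq. (A3) bounds the probability that a real generator of $q_z$ passes by $\exp[-m^2\beta^2/(2N+4m)]$. One extra gate thus reduces the cost to $O(\sqrt N/\beta+1/\beta^2)$.

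### B. Arbitrary targets and defects

A *contradiction rule* applies one fixed measurement to each copy. Its outcomes are pairs $(e,\pm)$ together with one inconclusive outcome, and it returns FAIL exactly when some $e$ occurs with both signs.

**Theorem 1 (Contradiction rule).** *There is an absolute constant $c>0$ such that, for every target $p$ and integer $m\ge1$, some contradiction rule has the following properties when run on a Poisson number of copies of mean $m$.*

*(a) For every state, pure or mixed, with computational-basis distribution $q$,*
$$\Pr(\mathrm{PASS})\le\exp\Bigl[-c\,\frac{m^2}{N+m}\,\mathrm{TV}(p,q)^2\Bigr].$$

*(b) For every real generator with Born distribution $q$,*
$$\Pr(\mathrm{FAIL})\le\frac{m^2}{N+m}\,\chi^2(q\|p).$$

Taking $m$ to be a large constant multiple of $m_*$ makes $m^2/(N+m)$ of order $L/\varepsilon^2$. The rule then solves the identity task with no false fails. It also passes, with probability $1-\delta$, every real generator whose $\chi^2$ divergence is at most a small constant times $\delta\varepsilon^2/L$. Stopping after $2m$ copies adds at most $e^{-m/3}$ to the false-pass probability.

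Part (a) requires no promise on the state. Noise or complex phases can cause rejections, but they cannot invalidate a PASS.

The construction combines the classical device of splitting outcomes [8,20] with unambiguous discrimination [21] of a relative sign. It resembles the edge tests of Huang, Preskill and Soleimanifar [22]. Those tests compare each shot with known target amplitudes, whereas ours compares shots with one another.

## IV. The span test and its scope

### A. Properties with a bounded witness

A *source* is a tuple $\boldsymbol\psi=(\psi_1,\dots,\psi_g)$ of unit vectors in $\mathbb C^N$. We fix an involution $a\mapsto\bar a$ of the labels and call a source *admissible* if $\psi_{\bar a}=\overline{\psi_a}$ for all $a$. One or two real generators form an admissible source with $\bar a=a$. A complex generator and its conjugate form one in which the two labels are exchanged.

Let $\mathcal P$ be any set of admissible sources, and put $\Xi_m(\boldsymbol\phi)=\bigotimes_a\phi_a^{\otimes m}$. The *span test* passes on the projector onto
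$$\operatorname{span}\{\Xi_m(\boldsymbol\phi):\boldsymbol\phi\in\mathcal P\}.$$
This is the standard optimal test among those with no false fails [23]. Our contribution is a general bound on its false-pass probability.

A *witness of order $k$ and gap $\varepsilon$* against $\boldsymbol\psi$ consists of labels $a_1,\dots,a_k$ and an operator $O$ on $(\mathbb C^N)^{\otimes k}$ with $\|O\|\le1$, such that
$$w(\boldsymbol\phi)=\langle\phi_{a_1}\otimes\cdots\otimes\phi_{a_k}|\,O\,|\phi_{a_1}\otimes\cdots\otimes\phi_{a_k}\rangle$$
vanishes on $\mathcal P$ and $|w(\boldsymbol\psi)|\ge\varepsilon$. The witness may depend on $\boldsymbol\psi$, and the certifier does not know it.

**Theorem 2 (Witness bound).** *Let $\boldsymbol\psi$ be admissible, and suppose there is a witness of order $k$ and gap $\varepsilon$ against it. If $r\ge1$ is an integer and*
$$m\ge k^3\Bigl(\frac{80\sqrt{gNr}}{\varepsilon}+\frac{800\,r}{\varepsilon^2}\Bigr),\tag{3}$$
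*then the span test passes $\boldsymbol\psi$ with probability at most $e^{-2r}$.*

A known witness can be evaluated with $O(kL/\varepsilon^2)$ copies. For fixed $k$ and $g$, the theorem says that guarding against all witnesses at once adds only $O(\sqrt{NL}/\varepsilon)$.

**Corollary 1.** *Identity, closeness and independence can be tested with $O(m_*)$ copies and no false fails, provided the generators are real or are supplied with their complex conjugates.*

Indeed, let $E$ be an event that attains the relevant total-variation distance. The diagonal operators with entries
$$\mathbf 1_E(x)-p(E),\qquad \mathbf 1_E(x)-\mathbf 1_E(y),\qquad \mathbf 1_E(x_A,x_B)-\mathbf 1_E(x_A,y_B)$$
are witnesses of gap $\varepsilon$ for the three tasks. The second acts on one copy of each generator, and the third on two copies of the same generator. Theorem 2 applies with $k\le2$, $g\le4$ and $r=\lceil L/2\rceil$.

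### B. The role of conjugation

The owner of a circuit can produce the conjugate state by conjugating every gate. For unrestricted phases, the gain requires both this state and a joint measurement with the original. The following statement is the standard phase-averaging argument.

**Proposition 1.** *Consider a test for one of the three tasks that is valid for all complex generators and uses $m$ copies of each generator and of its conjugate. If the conjugate copies are unused, or are processed in a second laboratory linked to the first only by classical communication, then $2m$ computational-basis shots per generator achieve the same error bounds.*

### C. Hidden qubits

The witness need not be diagonal. Suppose that $\psi\in\mathbb C^d\otimes\mathbb C^d$ and that only the reduced state $\rho$ of the first factor is of interest.

**Corollary 2.** *Given copies of a real purification, or of any purification and its conjugate, one can distinguish $\rho=\sigma$ from $\frac12\|\rho-\sigma\|_1\ge\varepsilon$ with $O(d\sqrt L/\varepsilon+L/\varepsilon^2)$ copies and no false fails. Here $\sigma$ may be known or supplied in the same way.*

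The witnesses are the first two above, with $\mathbf 1_E$ replaced by the projector onto the positive part of $\rho-\sigma$, and $N=d^2$. In contrast, the optimal rate from copies of $\rho$ is $\Theta(d/\varepsilon^2)$ [18], and an unrestricted purification does not improve it [17,19].

## V. Optimal rates

### A. Total variation

The family of Eq. (2) is a worst case for all three tasks.

**Theorem 3 (Lower bound).** *Let $n\ge2$ and $\beta=2\varepsilon$. Suppose that a joint measurement on $m$ copies passes every real generator of $u$ and fails every real generator of every $q_z$, each with probability at least $1-\delta$. Then $m\ge m_*/26$.*

For closeness, take $|+\rangle^{\otimes n}$ as the second generator. For independence, label the qubits so that $0$ and $1$ lie on opposite sides of the cut, which makes both marginals of $q_z$ uniform. Conjugate copies of these real states are just further copies. Hence, *all three tasks have copy complexity $\Theta(m_*)$* in both models of Corollary 1, and the single-copy rule of Theorem 1 is optimal even among joint measurements.

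The proof also shows why the Fisher equality does not prevent the gain. That equality concerns displacements from a specified state, whereas here the signs and the direction $z$ are unknown. After averaging over them, our bound on the fidelity exponent has two terms [Eq. (A10)]. The counts contribute a term of order $m^2\beta^4/N$. The coherence between occupation numbers of equal parity survives the sign average and contributes a term of order $m^2\beta^2/N$.

### B. Transport distance

Inserting $\varepsilon=\tau/n$ in Corollary 1 certifies a transport tolerance $\tau$, at the price of a factor $n$ in the leading term. That factor can be removed.

**Theorem 4 (Transport rate).** *Let $n\ge2$ and $N^{-1/3}\le\tau\le1/4$. For every known target $p$, $O(\sqrt N/\tau)$ copies of a real generator distinguish $q=p$ from $\mathrm W_1(p,q)\ge\tau$ with error probability at most $1/10$. For $p=u$ this is optimal, and computational-basis shots require $\Omega(\sqrt N/\tau^2)$.*

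The test uses ordinary shots for the correlations of order at most $n/100$ and for $O(n)$ level sets of the target. A single span test covers everything else. This complements the kernel obstruction of Ref. [2]: a certificate that covers all correlation orders still has exponential cost, but that cost is only linear in $1/\tau$.

## VI. Discussion and limitations

Our tasks separate an exact generator from a defective one. Theorem 1(b) adds a $\chi^2$ neighborhood of the target. We do not treat the harder problem of passing every generator just below a fixed transport threshold, which the rules of Ref. [2] also address. If the intended signs are known, ordinary state verification is much cheaper than any of our tests.

The bounds count copies, and their constants are not optimized. We give no efficient circuit for the general span test. Apart from Theorem 1(a), the guarantees assume pure states. Purity amplification [24] may extend the joint tests to noisy generators, but we have not analyzed this.

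Two questions remain open. We do not know whether single-copy measurements on two unknown real generators can beat $N^{2/3}$, nor whether the term $d/\varepsilon$ in Corollary 2 is optimal.

## VII. Conclusion

We have determined the number of copies needed to test identity, closeness and independence for real-amplitude Born machines. The three tasks have different classical costs, but they share the quantum rate of Eq. (1). Real amplitudes, which equate the two Fisher matrices, also turn constraints on the output distribution into forbidden outcomes. Against a known target, these outcomes can be observed one copy at a time.

## Appendix A: Proofs

### 1. Proof of Theorem 1

We use the existence of bounded-degree expanders of every size [25]. There are absolute constants $\Delta$ and $h_0>0$ such that, for every $K\ge2$, some graph on $K$ vertices has maximum degree at most $\Delta-1$ and at least $h_0|T|$ edges leaving every set $T$ with $|T|\le K/2$. Integrating over level sets gives, for real numbers $y_i$ with median $y_*$,
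$$\sum_i|y_i-y_*|\le h_0^{-1}\sum_{\text{edges }\{i,j\}}|y_i-y_j|.\tag{A1}$$

**Step 1 (Splitting).** Put $M=2N+m$. Split each outcome $x$ into $\lfloor Mp(x)\rfloor$ *core* pieces of target mass $p_i=1/M$ and one *remainder* piece, whose mass lies in $[0,1/M)$. Apply the real isometry
$$|x\rangle\mapsto\sum_{i\text{ a piece of }x}\sqrt{p_i/p(x)}\;|i\rangle,$$
sending $|x\rangle$ to its remainder piece if $p(x)=0$.

Let $\varrho$ be the resulting state and $q_i=\varrho_{ii}$. The splitting preserves $\mathrm{TV}$ and $\chi^2$. The number $K$ of core pieces satisfies $N\le M-N<K\le M$.

**Step 2 (Measurement).** Place an expander on the core pieces, and join the $N$ remainder pieces to distinct core pieces. The resulting graph has maximum degree at most $\Delta$ and at most $\Delta M$ edges. For an edge $e=\{i,j\}$ define
$$|e,\pm\rangle=\sqrt{\frac M{2\Delta}}\,\bigl(\sqrt{p_j}\,|i\rangle\pm\sqrt{p_i}\,|j\rangle\bigr).$$
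The two effects $|e,\pm\rangle\langle e,\pm|$ sum to $(M/\Delta)(p_j|i\rangle\langle i|+p_i|j\rangle\langle j|)$. Since $Mp_i\le1$ for every piece, the sum over all edges is at most the identity. The inconclusive outcome completes the measurement.

The counts of the outcomes $(e,\pm)$ are independent Poisson variables with means
$$a_e^\pm=\frac{mM}{2\Delta}\bigl(p_jq_i+p_iq_j\pm2\sqrt{p_ip_j}\,\mathrm{Re}\,\varrho_{ij}\bigr),$$
and these means sum to at most $m$. Put $D_e=M|p_jq_i-p_iq_j|$. From $|\varrho_{ij}|^2\le q_iq_j$ we obtain
$$a_e^+a_e^-\ge\Bigl(\frac{mD_e}{2\Delta}\Bigr)^2,\tag{A2}$$
with equality for real pure states.

**Step 3 (The edges control total variation).** Let $\gamma/M$ be a median of the $q_i$ over core pieces. On a core edge $D_e=|q_i-q_j|$, so Eq. (A1) gives
$$\sum_{i\text{ core}}|q_i-\gamma p_i|\le h_0^{-1}\sum_eD_e.$$
If $e$ joins a remainder piece $j$ to a core piece $i$, then $D_e=|q_j-Mp_jq_i|$, whence $|q_j-\gamma p_j|\le D_e+|q_i-\gamma p_i|$. Therefore $\|q-\gamma p\|_1\le(1+2/h_0)\sum_eD_e$. Normalization gives $|1-\gamma|\le\|q-\gamma p\|_1$, so
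$$\mathrm{TV}(p,q)\le(1+2/h_0)\sum_eD_e.$$

**Step 4 (False passes).** Two independent Poisson variables with means $a$ and $b$ are not both positive with probability
$$e^{-a}+e^{-b}-e^{-a-b}\le\exp\Bigl(-\frac{ab}{1+a+b}\Bigr).\tag{A3}$$
To prove the inequality, assume $0<a\le b$. The function $\varphi(a)=-\ln[e^{-b}+(1-e^{-b})e^{-a}]$ is concave and vanishes at zero, so
$$\varphi(a)\ge\frac ab\,\varphi(b)=\frac ab\,\bigl[b-\ln(2-e^{-b})\bigr].$$
Moreover, $\ln(2-e^{-b})\le b/(1+b)$, because both sides vanish at zero and their derivatives satisfy $(2e^b-1)^{-1}\le(1+b)^{-2}$. Thus $\varphi(a)\ge ab/(1+b)$, which implies Eq. (A3).

Independence, Cauchy–Schwarz and Eq. (A2) now give
$$-\ln\Pr(\mathrm{PASS})\ge\sum_e\frac{a_e^+a_e^-}{1+a_e^++a_e^-}\ge\frac{(m/2\Delta)^2\bigl(\sum_eD_e\bigr)^2}{\Delta M+m}.$$
Together with Step 3, this is part (a).

**Step 5 (False fails).** With $d_i=q_i-p_i$ we have $D_e=M|p_jd_i-p_id_j|\le|d_i|+|d_j|$. Hence,
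$$\sum_eD_e^2\le2\Delta\sum_id_i^2\le2\Delta\,\chi^2(q\|p)/M.$$
For a real pure state, the union bound and equality in Eq. (A2) give $\Pr(\mathrm{FAIL})\le\sum_ea_e^+a_e^-\le m^2\chi^2(q\|p)/(2\Delta M)$, which implies part (b). ∎

### 2. Proof of Theorem 2

Write $\Xi=\Xi_m(\boldsymbol\psi)$, and let $\Psi$ be its projection onto the span. The pass probability is $\alpha=\|\Psi\|^2=\langle\Xi|\Psi\rangle$. As a linear combination of vectors $\Xi_m(\boldsymbol\phi)$, the vector $\Psi$ is invariant under permutations of registers with the same label.

**Step 1 (A linear functional).** A *block* consists of $k$ left registers with labels $\bar a_1,\dots,\bar a_k$ and $k$ right registers with labels $a_1,\dots,a_k$. On a block, define the linear functional $\omega$ by $\omega(y\otimes y')=y^\top Oy'$. Its value on the block state of an admissible source $\boldsymbol\phi$ is $w(\boldsymbol\phi)$.

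Let $\xi$ be the block state of $\boldsymbol\psi$, and put
$$\Gamma=\langle\xi|-\omega/w(\boldsymbol\psi).$$
Then $\Gamma(\xi)=0$, while $\Gamma$ agrees with $\langle\xi|$ on the block state of every $\boldsymbol\phi\in\mathcal P$.

Since $2kr\le m$, we can choose $r$ disjoint blocks. Let $\Lambda$ act as $\Gamma$ on each of them and as $\langle\psi_a|$ on every other register of label $a$. Then $\Lambda$ agrees with $\langle\Xi|$ on the span, so
$$\Lambda(\Psi)=\alpha.\tag{A4}$$

**Step 2 (Expansion around the source).** For a set $S$ of registers, let $\Psi_S$ be the component of $\Psi$ in which each register of label $a$ lies in $\psi_a^\perp$ if it belongs to $S$, and in $\mathbb C\psi_a$ otherwise. These components are orthogonal and sum to $\Psi$. Each is the tensor product of a vector $\zeta_S$ on $S$ with the source vectors outside $S$.

If $S$ contains $j_a$ registers of label $a$, symmetry produces $\prod_a\binom m{j_a}$ components of equal norm. For $|S|\le2kr$, the bound $\binom mj\ge(m/j)^j$ therefore gives
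$$\|\zeta_S\|\le\sqrt\alpha\,\prod_a\binom m{j_a}^{-1/2}\le\sqrt\alpha\;s^{|S|},\qquad s=\sqrt{2kr/m}.\tag{A5}$$

The value $\Lambda(\Psi_S)$ vanishes unless $S$ lies within the chosen blocks and meets each of them. For such a set, the term $\langle\xi|$ vanishes on every block, so $\Gamma$ can be replaced there by $-\omega/w(\boldsymbol\psi)$.

**Step 3 (Schmidt rank).** Suppose that $S$ has $u_i$ left and $v_i$ right registers in block $i$. Inserting the source vectors into the other registers turns $\omega$ into a bilinear form of operator norm at most one between these two groups.

In each block choose a group of size $\min(u_i,v_i)$. Let $R$ be the union of the chosen groups, and put $U=|R|=\sum_i\min(u_i,v_i)$. The tensor product of the $r$ forms has operator norm at most one across the cut $R\,|\,S\setminus R$. Its value on $\zeta_S$ is thus at most the sum of the Schmidt coefficients in modulus, and
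$$|\Lambda(\Psi_S)|\le\varepsilon^{-r}\sqrt{\operatorname{rk}\zeta_S}\;\|\zeta_S\|,\tag{A6}$$
where $\operatorname{rk}$ is the Schmidt rank across that cut.

The vector $\zeta_S$ is symmetric among the registers of $R$ with equal labels. Its Schmidt rank is therefore at most the number $\binom{gN+U-1}{U}$ of monomials of degree $U$ in $gN$ variables. For $t=r/(gN+r)$,
$$\binom{gN+U-1}{U}t^U\le(1-t)^{-gN}\le e^r.$$
Consequently,
$$\sqrt{\operatorname{rk}\zeta_S}\le e^{r/2}\,b^{2U},\qquad b=(1+gN/r)^{1/4}.\tag{A7}$$

**Step 4 (Summation).** The bounds (A5)–(A7) factorize over blocks. Within a block there are $2k$ singletons, for which $\min(u_i,v_i)=0$. A subset of size $j\ge2$ has $2\min(u_i,v_i)\le j$. Hence, Eq. (A4) gives
$$\alpha\le\sqrt\alpha\,\Bigl[\frac{\sqrt e}{\varepsilon}\Bigl(2ks+\sum_{j\ge2}\binom{2k}j(sb)^j\Bigr)\Bigr]^r.$$
By Eq. (3),
$$(2ks)^2=\frac{8k^3r}m\le\frac{\varepsilon^2}{100},\qquad(2ksb)^2=\frac{8k^3\sqrt{r(r+gN)}}m\le\frac{\varepsilon}{10}.$$
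The sum over $j$ is at most $\sum_{j\ge2}(2ksb)^j/j!\le(2ksb)^2$. The square bracket is thus at most $\sqrt e/5$, and $\alpha\le(e/25)^r\le e^{-2r}$. ∎

### 3. Proof of Proposition 1

Conjugate every Kraus operator of the second laboratory and replace its inputs by the unconjugated states. Every transcript keeps its probability, so we obtain a test on $2m$ copies of each generator.

Now multiply the amplitudes of each generator by independent uniform phases. The Born distributions are unchanged, so the error bounds hold on average. The average destroys all coherence between different occupation-number vectors of $\psi^{\otimes2m}$. What remains is a mixture of fixed symmetric basis states with the multinomial weights of $q$, which can be prepared from $2m$ shots. ∎

### 4. Proof of Theorem 3

Let $F(\varrho,\varrho')=\|\sqrt\varrho\sqrt{\varrho'}\|_1$. By monotonicity under measurements, a test with both errors at most $1.1\,\delta$ forces $F^2\le4.4\,\delta$. Since $\delta\le1/10$, this implies
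$$F^2\le e^{-L/3}.\tag{A8}$$

**Step 1 (Two states).** The nonnegative square roots of $u$ and $q_z$ have squared overlap $\frac12(1+\sqrt{1-\beta^2})\ge e^{-\beta^2}$. Equation (A8) gives $m\ge L/(12\varepsilon^2)$, and in particular $m\ge4L/3$.

**Step 2 (Coherent states).** Give the certifier the $N$-mode coherent state with amplitudes $\sqrt{4m}\,\psi(x)$. Measuring its total occupation yields a Poisson number of copies of $\psi$, with mean $4m$. This number is below $m$ with probability at most
$$e^{m-4m(1-1/e)}\le e^{-3m/2}\le\delta^2.$$
The test therefore works on coherent states with errors at most $1.1\,\delta$.

Choose the signs of $\psi$ independently and uniformly. Let $\varrho_0$ be the average state for $q=u$, and $\varrho_1$ the average for $q=q_z$ with $z$ also uniformly random. Equation (A8) applies to this pair. The mean occupation of a mode is $\lambda=4m/N$ in the first case and $\lambda(1\pm\beta)$ in the second.

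**Step 3 (One mode).** Averaging the sign of a coherent state of mean occupation $\nu$ leaves a mixture of the even and odd coherent states $|\nu,0\rangle$ and $|\nu,1\rangle$ [26]. Their weights are the parity probabilities of a Poisson variable of mean $\nu$, and their amplitudes are the square roots of the corresponding conditional laws. With $C_0=\cosh$ and $C_1=\sinh$,
$$\langle\nu,\sigma|\nu',\sigma\rangle^2=\frac{C_\sigma(\sqrt{\nu\nu'})^2}{C_\sigma(\nu)\,C_\sigma(\nu')}.$$
Euler's products read $C_\sigma(\nu)=\nu^\sigma\prod_j(1+\nu^2/c_{\sigma j}^2)$, where $\sum_jc_{\sigma j}^{-2}$ equals $1/2$ for $\sigma=0$ and $1/6$ for $\sigma=1$. For $y,y'\ge0$,
$$\frac{(1+y^2)(1+y'^2)}{(1+yy')^2}=1+\frac{(y-y')^2}{(1+yy')^2}\le e^{(y-y')^2}.$$
Applying this to each factor gives
$$\langle\nu,\sigma|\nu',\sigma\rangle^2\ge e^{-(\nu-\nu')^2/2}.\tag{A9}$$

**Step 4 (All modes).** Both averaged states are block diagonal in the pattern $\boldsymbol\sigma\in\{0,1\}^N$ of occupation parities, with block weights $\pi_0(\boldsymbol\sigma)$ and $\pi_1(\boldsymbol\sigma)$. Each block of $\varrho_0$ is pure. By Eq. (A9), the corresponding block of $\varrho_1$ is a mixture of states whose squared overlap with it is at least $e^{-N\lambda^2\beta^2/2}$. Hence,
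$$F(\varrho_0,\varrho_1)^2\ge e^{-N\lambda^2\beta^2/2}\Bigl(\sum_{\boldsymbol\sigma}\sqrt{\pi_0(\boldsymbol\sigma)\pi_1(\boldsymbol\sigma)}\Bigr)^2.$$

Let $P_0$ and $P_1$ be the laws of the full occupation counts. By data processing and the monotonicity of Rényi divergences, the last factor is at least $1/[1+\chi^2(P_1\|P_0)]$. Paninski's second-moment calculation [5], applied to the $N/4$ independent signs of $z$, gives
$$1+\chi^2(P_1\|P_0)=\mathbb E_{z,z'}\exp\Bigl(4\lambda\beta^2\sum_yz(y)z'(y)\Bigr)=\cosh(4\lambda\beta^2)^{N/4}\le e^{2N\lambda^2\beta^4}.$$
Since $\beta=2\varepsilon\le1/2$, we conclude that
$$-\ln F(\varrho_0,\varrho_1)^2\le\frac{8m^2\beta^2}N+\frac{32m^2\beta^4}N\le\frac{64m^2\varepsilon^2}N.\tag{A10}$$
Equation (A8) now gives $m\ge\sqrt{NL}/(14\varepsilon)$. Together with Step 1, this yields $m_*\le26m$. ∎

### 5. Proof of Theorem 4

The quantum lower bound is Theorem 3 with $\varepsilon=\tau$, because $\mathrm W_1(u,q_z)=\beta/2$. For computational-basis shots only the count laws $P_0$ and $P_1$ enter. Then only the $\beta^4$ term of Eq. (A10) remains, which gives $m=\Omega(\sqrt N/\tau^2)$.

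For the upper bound we may assume that $n$ is large, since Corollary 1 covers bounded $n$.

**Step 1 (A single diagonal witness).** Let $\mathcal P$ be the set of real generators of $p$, and let $Q$ be a real function with $\mathbb E_pQ=0$. Repeat Steps 1 and 2 of the proof of Theorem 2 with $g=k=r=1$ and $O=\operatorname{diag}Q$, without normalizing $O$.

By Eq. (A5), the value of $\omega$ on each of the two singleton components is at most $\|Q\|_\infty\sqrt{\alpha/m}$ in modulus. By Cauchy–Schwarz, its value on the pair component is at most $2\|Q\|_2\sqrt\alpha/m$, where $\|Q\|_2^2=\sum_xQ(x)^2$. Thus, for $m\ge2$,
$$\sqrt\alpha\;|\mathbb E_qQ|\le\frac{2\|Q\|_\infty}{\sqrt m}+\frac{2\|Q\|_2}m.\tag{A11}$$

**Step 2 (The test).** Put $B=2n\,2^{n/24}$ and $\kappa=\tau/[16(n+1)B]$. Define the level sets
$$A_j=\{x:2^{-j}<p(x)\le2^{1-j}\},\qquad1\le j\le2n.$$
Let $A_0$ contain the remaining outcomes, so that $p(A_0)\le1/N$.

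Use ordinary shots to estimate every $q(A_j)$ and every parity moment of order at most $n/100$. By Hoeffding's inequality, $O(n/\kappa^2)$ shots give accuracy $\kappa$ for all of them with probability $9/10$. Return FAIL if an estimate differs from its target value by more than $\kappa$. Otherwise, run the span test on fresh copies.

An exact generator passes with probability at least $9/10$. If one of the true values differs from its target by more than $2\kappa$, the test fails with probability at least $9/10$. It remains to treat $\mathrm W_1(p,q)\ge\tau$ when all these differences are at most $2\kappa$.

**Step 3 (Decomposing the potential).** Take an optimal potential $f$ with $\mathbb E_uf=0$. Then $\|f\|_\infty\le n$, and the Lipschitz condition gives $\sum_S|S|\hat f(S)^2\le n/4$ for its Walsh coefficients.

Write $f=\ell+h$, where $\ell$ contains the orders up to $n/100$. By the binary entropy bound there are at most $2^{n/12}$ such coefficients. Cauchy–Schwarz and Parseval therefore give
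$$\sum_S|\hat\ell(S)|\le B/2,\qquad\|h\|_\infty\le B,\qquad\|h\|_2\le5\sqrt N.$$

On each nonempty $A_j$ with $j\ge1$, let $\bar h_j=\mathbb E_p[h\mid A_j]$ and put $Q=h-\bar h_j$. Put $Q=0$ on $A_0$. Then $\mathbb E_pQ=0$ and $\|Q\|_\infty\le2B$. Since $p(x\mid A_j)\le2/|A_j|$, we have $|A_j|\bar h_j^2\le2\sum_{x\in A_j}h(x)^2$, so
$$\|Q\|_2\le(1+\sqrt2)\|h\|_2\le13\sqrt N.$$

The remainder is $f-Q=\ell+\sum_{j\ge1}\bar h_j\mathbf 1_{A_j}+h\mathbf 1_{A_0}$. For large $n$, its expectations under $q$ and $p$ differ by at most
$$2\kappa B+4n\kappa B+(2\kappa+2/N)B=\tau/4+2B/N\le\tau/2.$$
Hence $\mathbb E_qQ\ge\tau/2$, and Eq. (A11) gives $\alpha\le1/10$ with $m=O(\sqrt N/\tau+B^2/\tau^2)$.

**Step 4 (Total cost).** Both $B^2/\tau^2$ and $n/\kappa^2$ are $O(n^52^{n/12}/\tau^2)$. For $\tau\ge2^{-n/3}$ this is $O(n^52^{5n/12}/\tau)=O(\sqrt N/\tau)$. ∎
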